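\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\ipr}{\mathrm{IPR}}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\B}{\mathcal B}
\newcommand{\M}{\mathcal M}

\title{Large deviations of eigenvector shapes and the lower tail of the\\ inverse participation ratio on random regular graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the Laplacian on a uniformly random $z$-regular graph with $n$ vertices, for fixed $z\ge3$. For every energy in the interior of the Kesten--McKay band, we find the exponential rate of the probability that an exact eigenvector near that energy has a prescribed shape. Here a shape is a joint distribution, with unit variance, of the entries at a vertex and its neighbours. The rate is a regularized difference of two relative entropies. It determines the lower tail of the inverse participation ratio (IPR), whose rate is positive at every value below $3$. Just below $3$ this rate is strictly smaller than that of a uniform vector on the hypersphere. At the band centre it converges to the hypersphere rate as $z\to\infty$, for IPR values in $(1,3)$. The main step is a surgery that turns a planted approximate eigenvector into an exact one at subexponential cost.
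\end{abstract}

\section{Introduction}

The normal modes of a disordered system are often modelled by random vectors. Random regular graphs give a sharp test of this idea. Almost every vertex has the same tree-like surroundings, so the disorder lies entirely in the way long loops close. The usual diagnostic is the inverse participation ratio, which equals $1$ for a flat mode and is of order $n$ for a mode on a few of the $n$ vertices.

Clark and Del Maestro \cite{CD} found numerically that the mean IPR of Laplacian eigenvectors tends to $3$ for every degree they examined. They explained this value by averaging over the hypersphere orthogonal to the constant vector. They also found that the fluctuations differ from those on the hypersphere, and that rare graphs can have a large effect on ensemble averages. This raises the question of how rare a graph with a given atypical mode is, and whether the hypersphere predicts the answer.

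Typical graphs of fixed degree are now well understood. Their eigenvectors are delocalized \cite{BHY,HY}. Backhausz and Szegedy \cite{BS} proved that approximate eigenvectors look locally like the Gaussian waves of Elon \cite{Elon}, with variance at most one. He, Huang and Yau \cite{HHY} showed that the variance is one at the spectral edge. He, Huang and Wang \cite{HHW} proved that fourth moments in the bulk are Gaussian, which gives the value $3$. Large deviations are known for local statistics of sparse random graphs \cite{BC}, and particular graphs with unusual eigenvectors have been constructed \cite{AGS}. To our knowledge, no sharp rate has been obtained for the general shape of an exact eigenvector.

We obtain that rate at every energy in the open Kesten--McKay band. The upper bound on the probability is a quantitative form of the entropy method of \cite{BS}. The smoothing by a Gaussian wave and the star--edge entropy both come from that work; see also \cite{Bowen,ABS}. The lower bound needs a different idea. One can plant an approximate eigenvector in a random graph, but in the band the level spacing is of order $1/n$, so the planted vector may be spread over many true eigenvectors. The matrix has no continuous entries with which to correct this. We concentrate the error on a sparse set, cut that set out, and replace it by small regular graphs that imitate adjustable real potentials.

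Sections \ref{sec:lap} and \ref{sec:ipr} state the results. Section \ref{sec:upper} proves the upper bound. Section \ref{sec:plant} plants an approximate mode, and Section \ref{sec:exact} makes it exact. Section \ref{sec:sphere} compares the resulting rates with those on the hypersphere. Two supporting calculations are in the appendices.

\section{The Graph Laplacian and the Shape of a Mode}\label{sec:lap}

Fix $z\ge3$ and put $q=z-1$. Let $G$ be uniform among simple $z$-regular graphs on $[n]$, where $zn$ is even. Its Laplacian is $L=z-A$, with $A$ the adjacency matrix. We label the energy $z-\lambda$ by the eigenvalue $\lambda$ of $A$. The Kesten--McKay density and its logarithmic potential are
\[
\rho(x)=\frac{z\sqrt{4q-x^2}}{2\pi(z^2-x^2)}\quad(|x|\le2\sqrt q),\qquad
U(\zeta)=\int\log|\zeta-x|\,\rho(x)\,dx .
\]
\emph{Throughout, $\lambda$ is fixed and $|\lambda|<2\sqrt q$.} Constants $C,c>0$ do not depend on $n$. We write $H$, $h$ and $D$ for Shannon, differential and relative entropy.

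A \emph{mode} is a real eigenvector $\psi$ with $\sum_v\psi(v)^2=n$. Its \emph{shape} $\mu_\psi$ is the law of $(\psi(v),\psi(v_1),\dots,\psi(v_z))$, where $v$ is a uniform vertex and $v_1,\dots,v_z$ are its neighbours in random order. We call these $z+1$ vertices the star of $v$.

Let $\M_\lambda$ be the set of laws of $X=(a,b_1,\dots,b_z)$ that are invariant under permutations of the $b_i$ and satisfy
\[
(a,b_1)\overset{d}{=}(b_1,a),\qquad b_1+\dots+b_z=\lambda a,\qquad \E a^2=1 .
\]
These conditions force $\E a=0$, $\E ab_1=\lambda/z$ and $\E b_1b_2=(\lambda^2-z)/(zq)$. The Gaussian member $\gamma$ of $\M_\lambda$ is the shape of the Gaussian wave. We write $\mu^e$ for the law of $(a,b_1)$ under $\mu$, and set
\[
\B(\mu)=h(a,b_1,\dots,b_q)-\frac z2\,h(a,b_1)
\]
when both terms are finite. This quantity is unchanged when $X$ is multiplied by a nonzero constant.

For $0<t<1$ let $\mu_t\in\M_\lambda$ be the law of $\sqrt{1-t}\,X+\sqrt t\,\Gamma$, where $X\sim\mu$ and $\Gamma\sim\gamma$ are independent. Since $\mu_t$ and $\gamma$ have the same covariance,
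\begin{equation}\label{eq:It}
I^t_\lambda(\mu):=D(\mu_t\|\gamma)-\frac z2D(\mu_t^e\|\gamma^e)=\B(\gamma)-\B(\mu_t)=-U(\lambda)-\B(\mu_t).
\end{equation}
The last equality is checked in Appendix \ref{app:gauss}.

We say that events $\mathcal A_{n,\delta}$ \emph{have rate} $I$ if
\[
\lim_{\delta\downarrow0}\liminf_{n\to\infty}\frac1n\log\PP(\mathcal A_{n,\delta})
=\lim_{\delta\downarrow0}\limsup_{n\to\infty}\frac1n\log\PP(\mathcal A_{n,\delta})=-I .
\]
Fix a metric $d$ for weak convergence.

\begin{theorem}\label{thm:shape}
Let $z\ge3$, $|\lambda|<2\sqrt q$ and $\mu\in\M_\lambda$. The limit
\[
I_\lambda(\mu)=\lim_{t\downarrow0}I^t_\lambda(\mu)=\sup_{0<t<1}I^t_\lambda(\mu)\in[0,\infty]
\]
exists, and it is the rate of the events
\[
\mathcal A_{n,\delta}=\{G\text{ has a mode }\psi\text{ with eigenvalue in }(\lambda-\delta,\lambda+\delta)\text{ and }d(\mu_\psi,\mu)<\delta\}.
\]
If $\lambda$ is not an algebraic integer, the rate is the same when the eigenvalue is required to be simple.
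\end{theorem}

If $D(\mu\|\gamma)<\infty$, both relative entropies in \eqref{eq:It} converge as $t\downarrow0$, by data processing and lower semicontinuity. In that case
\begin{equation}\label{eq:I}
I_\lambda(\mu)=D(\mu\|\gamma)-\frac z2D(\mu^e\|\gamma^e).
\end{equation}

\section{The Inverse Participation Ratio}\label{sec:ipr}

In our normalization $\ipr(\psi)=n^{-1}\sum_v\psi(v)^4$. For $\kappa\ge1$ define
\[
J_\lambda(\kappa)=\inf\{I_\lambda(\mu):\mu\in\M_\lambda,\ \E_\mu a^4\le\kappa\},\qquad\inf\emptyset=\infty .
\]

\begin{theorem}\label{thm:ipr}
Let $z\ge3$, $|\lambda|<2\sqrt q$ and $\kappa\ge1$. The events
\[
\{G\text{ has a mode }\psi\text{ with eigenvalue in }(\lambda-\delta,\lambda+\delta)\text{ and }\ipr(\psi)<\kappa+\delta\}
\]
have rate $J_\lambda(\kappa)$. If $\lambda$ is not an algebraic integer, the eigenvalue may be required to be simple.
\end{theorem}

A uniform vector on the hypersphere of \cite{CD} is a centred and normalized Gaussian sample, and it is independent of the sample mean and variance. Sanov's theorem therefore gives its lower tail the rate
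\[
J_S(\kappa)=\inf\Big\{D(\nu\|N(0,1)):\ \int x\,d\nu=0,\ \int x^2d\nu=1,\ \int x^4d\nu\le\kappa\Big\}.
\]
To compare the two rates, let $\varphi_j$ be the covariance of the Gaussian wave at distance $j$. Thus $\varphi_0=1$, $\varphi_1=\lambda/z$ and $q\varphi_{j+1}=\lambda\varphi_j-\varphi_{j-1}$. In the open band $|\varphi_j|\le Cq^{-j/2}$, so
\[
\Sigma_\lambda=1+\sum_{j\ge1}zq^{j-1}\varphi_j^4\in(1,\infty).
\]
For example, $\Sigma_0=1+1/((z-1)(z-2))$.

\begin{theorem}\label{thm:compare}
Let $z\ge3$ and $|\lambda|<2\sqrt q$.
\begin{enumerate}
\item[(i)] $J_\lambda(\kappa)>0$ for $\kappa<3$, and $J_\lambda(\kappa)=0$ for $\kappa\ge3$.
\item[(ii)] If $\lambda=z-2k$ for an integer $k$, then
\[
J_\lambda(1)=\Big(\frac z2-1\Big)\log2+\frac k2\log\frac zk+\frac{z-k}2\log\frac z{z-k}-\log\binom zk .
\]
Otherwise $J_\lambda(1)=\infty$.
\item[(iii)] As $s\downarrow0$,
\[
J_\lambda(3-s)\le\frac{(1+o(1))s^2}{48\,\Sigma_\lambda},\qquad J_S(3-s)\ge\frac{(1-o(1))s^2}{48}.
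\]
In particular $J_\lambda(\kappa)<J_S(\kappa)$ for all $\kappa<3$ close enough to $3$.
\item[(iv)] At the band centre, $\lim_{z\to\infty}J_0(\kappa)=J_S(\kappa)$ for $1<\kappa<3$.
\end{enumerate}
\end{theorem}

For cubic graphs, (ii) says that a nearly flat mode near $\lambda=\pm1$ has rate $\frac12\log\frac32$. On the hypersphere $J_S(1)=\infty$.

\section{Analysis of the Upper Bound}\label{sec:upper}

\subsection{Counting colourings}

We use the pairing model \cite{Wormald}. Each vertex has $z$ labelled half-edges, and these can be paired in $N_n=(zn-1)!!$ ways. Each simple graph comes from $(z!)^n$ pairings, and a proportion at least $c$ of all pairings are simple. A loop contributes $2$ to the diagonal of $A$.

Let $\sigma$ be a colouring of $[n]$ by a finite alphabet $\mathfrak A$. The \emph{type} of a pairing together with $\sigma$ is the empirical law $\pi$ of $(\sigma(v),\sigma(v_1),\dots,\sigma(v_z))$, with neighbours ordered by half-edge. Let $\pi^e$ be the average over $i$ of the law of $(\sigma(v),\sigma(v_i))$, and put $F(\pi)=H(\pi)-\frac z2H(\pi^e)$. The following count is standard \cite{Bowen,BC}.

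\begin{lemma}\label{lem:types}
If a type $\pi$ occurs, the number of coloured pairings of type $\pi$ is
$N_n\exp\big(nF(\pi)+O(|\mathfrak A|^{z+1}\log n)\big)$.
\end{lemma}

\begin{proof}
The stars can be assigned to the vertices in $n!/\prod_s(n\pi(s))!$ ways. There are then $m_{ab}=zn\,\pi^e(a,b)$ half-edges of class $(a,b)$, and they must be paired with those of class $(b,a)$. This can be done in $\prod_{a<b}m_{ab}!\prod_a(m_{aa}-1)!!$ ways. Apply Stirling's formula.
\end{proof}

To obtain colours from real numbers, fix $\Delta\le1\le R$. Let $Qx=\Delta\lfloor x/\Delta\rfloor$, and let $Q_Rx$ be the point of $\Delta\mathbb Z\cap[-R,R]$ nearest to $Qx$. Both maps act coordinatewise on vectors. If $Y\in\R^k$ has finite variance and contains an independent $N(0,s^2I)$ summand, then
\begin{equation}\label{eq:Q1}
0\le H(QY)+k\log\Delta-h(Y)\le Ck\Delta^2/s^2 .
\end{equation}
Indeed, the middle term is the relative entropy of the density of $Y$ with respect to its average on each cell. The logarithmic Sobolev inequality on a cube bounds it by $C\Delta^2$ times the Fisher information, which is at most $k/s^2$.

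For a scalar $Y$ with $\E Y^2\le4$, the integer $(QY-Q_RY)/\Delta$ is nonzero with probability $O(R^{-2})$ and has mean modulus $O(1/\Delta)$. Hence
\begin{equation}\label{eq:Q2}
H(QY-Q_RY)\le CR^{-2}\log(2R/\Delta).
\end{equation}

\subsection{Adding a Gaussian field}

\begin{proposition}\label{prop:upper}
For $\mu\in\M_\lambda$, $0<t<1$ and any $\delta_n\to0$, we have
$\limsup_n n^{-1}\log\PP(\mathcal A_{n,\delta_n})\le-I^t_\lambda(\mu)$.
\end{proposition}

\begin{proof}
For fixed $\ell$ and $k=o(n)$, the expected number of sets of $k$ disjoint cycles of length at most $\ell$ is at most $C_\ell^k/k!$. Take $k=\lceil n/\sqrt{\log n}\,\rceil$ and let $\ell$ grow slowly. After discarding an event of superexponentially small probability, we may assume that the graphs in $\mathcal A_{n,\delta_n}$ converge locally to the $z$-regular tree, uniformly. Let $\mathcal P$ be the corresponding set of simple pairings, which we may assume nonempty. Take $G$ uniform in $\mathcal P$, and choose for each $G$ a mode $\psi$ witnessing the event.

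Fix $\eta>0$ and put
\[
f(x)=\frac{c_\eta}{(x-\lambda)^2+\eta^2},\qquad\text{where }\int f\rho=1 .
\]
Given $G$, let $\xi$ be centred Gaussian with covariance $f(A)$, and set $\sigma=Q_R(\sqrt{1-t}\,\psi+\sqrt t\,\xi)$. Let $\Gamma^\eta$ be a star of the corresponding Gaussian field on the tree. Put $Y=\sqrt{1-t}\,X+\sqrt t\,\Gamma^\eta$, with $X\sim\mu$ independent, and let $\pi$ be the law of $Q_RY$.

Approximate $f$ uniformly by polynomials on $[-z,z]$. This shows that the covariance of $\xi$ on all but $o(n)$ stars tends to that of $\Gamma^\eta$, and that covariances between distant stars are uniformly small. Also $f(A)\ge cI$. A second moment estimate now shows that the type of $(G,\sigma)$, symmetrized over the neighbours, converges to $\pi$ in probability. Symmetrization does not decrease $F$, and there are only polynomially many types. Lemma \ref{lem:types} therefore gives
\[
\log|\mathcal P|+H(\sigma\mid G)=H(G,\sigma)\le\log N_n+nF(\pi)+o(n).
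\]
The first inequality in \eqref{eq:Q1}, together with \eqref{eq:Q2} at a uniform vertex, gives
\[
\frac1nH(\sigma\mid G)\ge\frac12\int\log(2\pi e\,tf)\,\rho-\log\Delta-CR^{-2}\log(2R/\Delta)-o(1).
\]
Let $n\to\infty$, then $R\to\infty$, then $\Delta\to0$. Writing $Y=(Y_0,\dots,Y_z)$, we obtain from \eqref{eq:Q1} and \eqref{eq:Q2}
\[
\limsup_n\frac1n\log\frac{|\mathcal P|}{N_n}\le h(Y)-\frac z2h(Y_0,Y_1)-\frac12\log(2\pi e\,tc_\eta)+U(\lambda+i\eta).
\]
The residual $Y_1+\dots+Y_z-\lambda Y_0$ has variance $t\int(x-\lambda)^2f\rho\le tc_\eta$. So $h(Y)\le h(Y_0,\dots,Y_q)+\frac12\log(2\pi e\,tc_\eta)$, and the right side is at most
\[
h(Y_0,\dots,Y_q)-\frac z2h(Y_0,Y_1)+U(\lambda+i\eta).
\]
As $\eta\downarrow0$, the measure $f\rho$ tends to the point mass at $\lambda$, because $\rho(\lambda)>0$. Thus the covariance of $\Gamma^\eta$ tends to that of $\gamma$, which is nondegenerate on the first $z$ coordinates. The last display converges to $\B(\mu_t)+U(\lambda)=-I^t_\lambda(\mu)$.
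\end{proof}

\section{Planting an Approximate Mode}\label{sec:plant}

From now on $\Lambda=\log n$. We need control of the eigenvalue density of a planted graph on scales $\Lambda^{-C}$. Write $m_G(\zeta)=n^{-1}\operatorname{tr}(A-\zeta)^{-1}$ and $m(\zeta)=\int\rho(x)(x-\zeta)^{-1}dx$. The next lemma is proved in Appendix \ref{app:local}.

\begin{lemma}\label{lem:local}
Divide the half-edges into $K\le n$ classes, with an involution $\mathfrak c\mapsto\bar{\mathfrak c}$ on the classes. Take a uniform pairing among those that match each $\mathfrak c$ with $\bar{\mathfrak c}$, assuming one exists. The expected number of vertices on loops or multiple edges is $O(K)$. For $0<\eta\le1$,
\[
\E|m_G(\lambda+i\eta)-m(\lambda+i\eta)|\le C\eta^{-C}(K/n)^{1/8}.
\]
\end{lemma}

\begin{proposition}\label{prop:plant}
Let $p\in\{2,4\}$, let $\mu\in\M_\lambda$ have finite $p$th moment, and let $0<t<1$. There are at least $N_n\exp(-nI^t_\lambda(\mu)-o(n))$ pairings that carry a vector $\sigma$ and a vertex set $S_0$ with the following properties, uniformly as $n\to\infty$.
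\begin{enumerate}
\item[(P1)] $\|\sigma\|_\infty\le\Lambda$, the shape of $\sigma$ tends to $\mu_t$, and $n^{-1}\sum_v|\sigma(v)|^j\to\E_{\mu_t}|a|^j$ for $j=2,p$.
\item[(P2)] $|S_0|=o(n/\Lambda^p)$, the set $S_0$ contains all vertices on loops or multiple edges, and $|(A-\lambda)\sigma|\le\Lambda^{-19}$ outside $S_0$.
\item[(P3)] At most $n/\Lambda^5$ eigenvalues of $A$ lie within $\Lambda^{-6}$ of $\lambda$.
\end{enumerate}
\end{proposition}

\begin{proof}
Take $s=\Lambda^{-20}$, $\Delta=\Lambda^{-21}$ and $R=\Lambda$. Let $Y=X+sW$, where now $X\sim\mu_t$ and $W$ is an independent standard Gaussian vector. Let $\pi$ be the law of $Q_RY$. The residual $Z=Y_1+\dots+Y_z-\lambda Y_0$ depends only on $W$ and has variance $\tilde s^2=(z+\lambda^2)s^2$. Hence
\[
h(Y)=h(Z)+h(Y_0,\dots,Y_q\mid Z)\ge h(Z)+h(X_0,\dots,X_q).
\]
Also $h(Y_0,Y_1)\to h(X_0,X_1)$. By \eqref{eq:Q1} and \eqref{eq:Q2},
\begin{equation}\label{eq:F}
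F(\pi)\ge\B(\mu_t)+\tfrac12\log(2\pi e\tilde s^2)-\log\Delta-o(1).
\end{equation}

Assign each possible star $x$ to $\lfloor n\pi(x)\rfloor$ vertices, and label the remaining vertices arbitrarily. Pair half-edges of opposite classes as far as possible, and pair the rest arbitrarily. Since $\pi^e$ is symmetric and the alphabet has size $O(\Lambda^{22})$, only $O(\Lambda^C)$ stars are spoiled. So some type $\pi_n$ with $\|\pi_n-\pi\|_1\le\Lambda^C/n$ occurs, and $F(\pi_n)=F(\pi)+o(1)$.

Every coloured pairing of type $\pi_n$ satisfies (P1). Put $r=(A-\lambda)\sigma$ and $S=\{v:|r(v)|>s\Lambda\}$. The moment assumption gives $\PP(Q_RY\ne QY)=o(\Lambda^{-p})$. When $Q_RY=QY$, the residual of $Q_RY$ is $Z+O(\Delta)$. It follows that
\begin{equation}\label{eq:res}
|S|=o(n/\Lambda^p),\qquad\sum_{v\notin S}r(v)^2\le(1+o(1))\,n\tilde s^2 .
\end{equation}

Choose a coloured pairing of type $\pi_n$ uniformly. Given the stars of all vertices, Lemma \ref{lem:local} applies with $K=O(\Lambda^{44})$. With probability $1-o(1)$, at most $\sqrt n$ vertices lie on loops or multiple edges, (P3) holds, and
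\begin{equation}\label{eq:det}
n^{-1}\log|\det(A-\lambda-i\Delta)|=U(\lambda)+o(1).
\end{equation}
For (P3), the number of eigenvalues within $\eta$ of $\lambda$ is at most $2n\eta\operatorname{Im}m_G(\lambda+i\eta)$. For \eqref{eq:det}, integrate $\operatorname{Im}m_G(\lambda+i\eta)$ over $\Delta\le\eta\le1$. The value at $\eta=1$ converges because the lemma implies weak convergence of the density of states. Call a pairing with these three properties good.

It remains to bound the number of colourings of type $\pi_n$ on one good pairing. There are $e^{o(n)}$ choices for $S$ and the stars on $S$, and these determine $r_0=r1_S$. Given $r_0$, the cubes $\sigma+[0,\Delta)^n$ are disjoint. By \eqref{eq:res} and $\Delta=o(s)$, they lie in the ellipsoid
\[
\|(A-\lambda)x-r_0\|^2+\Delta^2\|x\|^2\le(1+o(1))\,n\tilde s^2 .
\]
Its volume is at most $e^{o(n)}(2\pi e\tilde s^2)^{n/2}/|\det(A-\lambda-i\Delta)|$. So the number of colourings is at most
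\[
\exp\big(n\big[\tfrac12\log(2\pi e\tilde s^2)-\log\Delta-U(\lambda)+o(1)\big]\big).
\]
Dividing the count in Lemma \ref{lem:types} by this number and using \eqref{eq:F}, we find at least $N_n\exp(n[\B(\mu_t)+U(\lambda)-o(1)])$ good pairings with such a colouring. Let $S_0$ be $S$ together with the vertices on loops or multiple edges.
\end{proof}

\section{From Approximate to Exact Eigenvectors}\label{sec:exact}

The following statement is deterministic.

\begin{proposition}\label{prop:surgery}
Suppose that $(G,\sigma,S_0)$ satisfies (P1)--(P3). For large $n$ there are a set $T\subset[n]$ with $n-|T|=o(n/\Lambda^p)$ and a simple $z$-regular graph $G'$ with these properties. The graph $G'$ contains $G[T]$ as an induced subgraph and has $o(n/\Lambda)$ further vertices. It has an eigenvector $\Phi$, with eigenvalue $\lambda'=\lambda+o(1)$, such that
\[
\sum_{v\in T}|\Phi(v)-\sigma(v)|^j+\sum_{v\in G'\setminus T}|\Phi(v)|^j=o(n),\qquad j=2,p .
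\]
All estimates are uniform. If $\lambda$ is not an algebraic integer, then $\lambda'$ is simple.
\end{proposition}

The proof occupies Sections \ref{ss:conc}--\ref{ss:pot}.

\subsection{Concentrating the error}\label{ss:conc}

Let $r$ be $(A-\lambda)\sigma$ with its entries on $S_0$ set to zero. Let $P$ be the spectral projection of $A$ onto the window in (P3), and put $k=n/\Lambda^5$. The polytope
\[
\Big\{\theta\in[0,\Lambda^5]^n:\ \sum_v\theta_v=n,\ P(\theta r)=Pr\Big\},
\]
where $\theta r$ is the entrywise product, contains the all-ones vector. Take an extreme point $\theta$. At most $k+1$ of its coordinates lie strictly between $0$ and $\Lambda^5$, and at most $k$ equal $\Lambda^5$. So $\theta r$ has at most $2k+1$ nonzero entries.

The vector $r-\theta r$ lies in $\ker P$ and has entries of modulus at most $\Lambda^{-14}$. Hence $(A-\lambda)u=r-\theta r$ has a solution with $\|u\|\le\Lambda^{-8}\sqrt n$. Put
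\[
\psi=\sigma-u,\qquad S_1=S_0\cup\operatorname{supp}\theta\cup\{v:|u(v)|>1\}.
\]
Then $|S_1|=o(n/\Lambda^p)$. Outside $S_1$ we have $(A-\lambda)\psi=0$ and $|\psi|\le\Lambda+1$. Also $\sum_{v\notin S_1}|\psi(v)-\sigma(v)|^j=o(n)$ for $j=2,p$.

\subsection{Removing resonances}

Let $M$ be the restriction of $A-\lambda$ to the complement of $S_1$, and put $w=\Lambda^{-6}$. By interlacing, the number $k'$ of eigenvalues of $M$ in $[-w,w]$ is at most $k+|S_1|$. Write $M^{(S)}$ for $M$ with the rows and columns in $S$ deleted. Following the maximal volume principle \cite{GT}, choose $S_2$ to maximize
\[
\mathcal D(S)=(w/n)^{|S|}\,|\det M^{(S)}| .
\]

Let $\Pi$ be the product of $\max(|x|,w)$ over the eigenvalues $x$ of $M$. A minor of order $j$ is at most the product of the $j$ largest singular values. So $\mathcal D(S_2)\le\Pi n^{-|S_2|}$. In the other direction,
\[
\Pi n^{-2k'}\le|\det(M+iw/n^2)|\le\sum_Sn^{-|S|}\mathcal D(S)\le e\,\mathcal D(S_2).
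\]
Therefore $\mathcal D(S_2)>0$ and $|S_2|\le2k'$.

Let $T$ be the complement of $S_1\cup S_2$, and let $A_T$ be the adjacency matrix of the simple graph $G[T]$. Compare $S_2$ with the sets obtained by adding one or two vertices. By Jacobi's identity, $K=(A_T-\lambda)^{-1}$ satisfies $|K_{xx}|\le n/w$ and $|K_{xx}K_{yy}-K_{xy}^2|\le(n/w)^2$. Hence
\begin{equation}\label{eq:dirichlet}
\|(A_T-\lambda)^{-1}\|\le n^3 .
\end{equation}

List the half-edges that leave $T$ as $i=1,\dots,m$, based at vertices $v_i\in T$. Then $m=o(n/\Lambda^p)$. Restrict $\psi$ to $T$. The vector $(A_T-\lambda)\psi$ is supported on the $v_i$, so there are numbers $\beta_i=O(\Lambda)$ with
\begin{equation}\label{eq:ports}
(A_T-\lambda)\psi+\sum_i\beta_i1_{v_i}=0 .
\end{equation}
Since $\psi\ne0$, we have $m\ge1$. Move each $\beta_i$ by at most $n^{-5}$ so that $|\beta_i|\ge n^{-5}$, and solve \eqref{eq:ports} again. By \eqref{eq:dirichlet}, this changes $\psi$ by $o(1)$ in norm.

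\subsection{Closing the graph with a ring}

For each $i$ add a vertex $y_i$ adjacent to $v_i$. Join these vertices into a ring by paths $y_i,y_i^1,y_i^2,y_i^3,y_i^4,y_{i+1}$, with indices modulo $m$. Call the resulting graph $G_1$. Put $\phi_i=\lambda\beta_i-\psi(v_i)$, and choose $B=C\Lambda$ with $B\ge2\max_i(|\beta_i|,|\phi_i|)$. Extend $\psi$ to a vector $\Psi$ by
\[
\big(\Psi(y_i),\Psi(y_i^1),\Psi(y_i^2),\Psi(y_i^3),\Psi(y_i^4)\big)=(\beta_i,\ B+\phi_i,\ B,\ 0,\ -B).
\]
The equation $A_{G_1}\Psi=\lambda\Psi$ holds on $T$, at each $y_i$, and on the set $O=\{y_i^3\}$.

Define a potential $V_\tau$ as follows. At the vertices $y_i^1,y_i^2,y_i^4$ it equals $\lambda-(A_{G_1}\Psi)/\Psi$. On $O$ it equals a parameter $\tau\in[0,1]$, and elsewhere it is zero. Then $|V_\tau|\le z+3$, and $V_\tau$ is supported on vertices of degree two. For every $\tau$,
\[
M_\tau\Psi=0,\qquad M_\tau=A_{G_1}+V_\tau-\lambda .
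\]

\begin{lemma}\label{lem:gap}
For some $\tau\in[0,1]$, all eigenvalues of $M_\tau$ on $\Psi^\perp$ have modulus greater than $n^{-26}$.
\end{lemma}

\begin{proof}
Let $x$ be any vector, and put $\epsilon=\|M_\tau x\|+\|x|_O\|$ and $\alpha_i=x(y_i^2)/B$. The vector $x-\alpha_i\Psi$ vanishes at $y_i^2$ and is $O(\epsilon)$ at $y_i^3$. The equations at $y_i^1,\dots,y_i^4$ show that it is $O(\epsilon)$ on the whole path, including $y_i$ and $y_{i+1}$.

Comparing two consecutive paths at $y_{i+1}$ gives $|\alpha_{i+1}-\alpha_i|\le Cn^5\epsilon$. So $x-\alpha_1\Psi$ has norm at most $n^7\epsilon$ on the ring. By \eqref{eq:dirichlet}, its norm on $T$ is at most $Cn^{10}\epsilon$. Hence
\[
\operatorname{dist}(x,\R\Psi)\le n^{11}\big(\|M_\tau x\|+\|x|_O\|\big).
\]

A unit eigenvector $x\perp\Psi$ with eigenvalue in $[-n^{-12},n^{-12}]$ must therefore have $\|x|_O\|\ge n^{-12}$. The ordered eigenvalues of $M_\tau$ on $\Psi^\perp$ are nondecreasing Lipschitz functions of $\tau$. Their derivatives have the form $\|x|_O\|^2$ almost everywhere. So each lies in $[-n^{-26},n^{-26}]$ for a set of $\tau$ of measure at most $2n^{-2}$. There are fewer than $2n$ eigenvalues, and these sets cannot cover $[0,1]$.
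\end{proof}

Fix this value of $\tau$.

\subsection{Building the potential from regular graphs}\label{ss:pot}

A \emph{site} is a finite simple graph $F$ with one vertex $y$ of degree $z-2$ and all other vertices of degree $z$. Let $\chi$ be the indicator of the neighbours of $y$. The \emph{value} of the site is
\[
d(F)=\lambda-\langle\chi,(\lambda-A_{F-y})^{-1}\chi\rangle,
\]
understood as a rational function evaluated at $\lambda$. It is finite exactly when $\lambda$ is not an eigenvalue of $A_{F-y}$ on the cyclic subspace generated by $\chi$. We call the orthogonal complement of that subspace \emph{dark}. When further edges are attached at $y$, the dark subspace is invariant under the adjacency matrix of the whole graph.

The next proof uses the tree recursion by which Salez \cite{Salez} realized algebraic integers as eigenvalues.

\begin{lemma}\label{lem:sites}
The finite values of sites are dense in $\R$.
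\end{lemma}

\begin{proof}
Consider finite rooted trees with at most $q$ children per vertex. Give such a tree the rational function $x=1/(\lambda-x_1-\dots-x_q)$. Here the $x_j$ belong to the subtrees of the root, and $x_j=1$ for a missing child. Let $\mathcal X\subset\R\cup\{\infty\}$ be the closure of the set consisting of $1$ and all the resulting values.

The M\"obius map $\Theta(x)=1/(\lambda-qx)$ is conjugate to a nontrivial rotation, because $\lambda^2<4q$. It maps $\mathcal X$ into itself. Its inverse is a limit of its positive powers, so $\Theta\mathcal X=\mathcal X$.

For finite $x,x'\in\mathcal X$, taking $q-1$ children of one kind and one of the other gives $\Theta(((q-1)x+x')/q)\in\mathcal X$. So $((q-1)x+x')/q\in\mathcal X$. The closed set $\mathcal X\cap\R$ thus has no gaps and is an interval. It is not a single point, since it contains $1$ and either $\Theta(1)\ne1$ or $\Theta(\infty)=0$. Hence $\mathcal X$ has exactly one component that is not a point, and $\Theta$ preserves it. A nontrivial rotation preserves no proper arc, so $\mathcal X$ is the whole circle.

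Now take a tree with value $x$. Give a vertex $y$ a set of $z-2$ children, give each of these $q$ children, and attach $q$ copies of the tree to each of the latter. The number $(z-2)q^2$ of copies is even and exceeds $q$. For every vertex of the tree with $j$ missing children, place a simple $j$-regular graph on its copies. The result is a site. Computing with functions that are constant on copies gives $d(F)=\lambda-(z-2)\Theta^2(x)$, and these values are dense.
\end{proof}

Fix a finite family of sites whose values meet every closed interval of length $1/(2z+6)$ in $[-2z-7,2z+7]$. Put $\ell=\lceil60\Lambda\rceil$.

Given a target $\upsilon$ with $|\upsilon|\le z+3$, we choose sites with values $d_1,\dots,d_\ell$. Start from $u_0=1$, $u_1=\upsilon$, and define
\[
u_{j+1}=d_ju_j-u_{j-1}.
\]
Take $|d_1|\le1/(2z+6)$, so that $u_2\in[-\frac32,-\frac12]$. For each $j\ge2$, take $d_j$ so that $u_{j+1}/u_j\in[\frac14,\frac13]$. Then $d_j\ge3$ for $j\ge3$, and $|u_j|\le C3^{-j}$. Join the distinguished vertices of these sites in a path, and call the result a \emph{chain}.

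Attach a chain, by its first site, to every missing half-edge of $G_1$. At a ring vertex $x$ of degree less than $z$, give one chain the target $V_\tau(x)$ and the others the target $0$. The number of chains is $m(z-3)+4m(z-2)$. This is even, since $m$ is even when $z$ is even. Join the far ends of the chains in pairs. This gives a simple $z$-regular graph $G'$ with $O(m\Lambda)=o(n/\Lambda)$ new vertices.

We now work on the orthogonal complement $\mathcal V$ of all dark subspaces. Eliminate the interiors of the sites. On a joined pair of chains, $\lambda-A_{G'}$ becomes a tridiagonal matrix $J$, with the site values on the diagonal and $-1$ beside it.

Delete the first two and last two indices of $J$. The remaining block has diagonal entries at least $3$, so its inverse has norm at most $1$. The first column of that inverse is therefore $(u_3,\dots,u_\ell,0,\dots,0)/u_2+O(3^{-\ell})$, and similarly for the last column. Eliminating this block leaves, up to $O(3^{-\ell})$, one block at each end of the form
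\[
\begin{pmatrix}d_1&-1\\-1&u_1/u_2\end{pmatrix}.
\]
This matrix has determinant $1/u_2$, and the upper left entry of its inverse is $\upsilon$. Hence $\|J^{-1}\|\le C$. Up to $O(3^{-\ell})$, the corner entries of $J^{-1}$ form the diagonal matrix of the two targets.

On $\mathcal V$ we thus have
\[
A_{G'}-\lambda=\begin{pmatrix}A_{G_1}-\lambda&E\\E^{\mathsf T}&W\end{pmatrix},\qquad\|W^{-1}\|\le C,\qquad
A_{G_1}-\lambda-EW^{-1}E^{\mathsf T}=M_\tau+O(n^{-60}).
\]
Block elimination changes singular values by bounded factors. By Lemma \ref{lem:gap}, exactly one eigenvalue $\lambda'$ of $A_{G'}$ on $\mathcal V$ is within $Cn^{-60}$ of $\lambda$, and all others are at distance at least $cn^{-26}$.

The vector $\tilde\Psi=(\Psi,-W^{-1}E^{\mathsf T}\Psi)$ has residual $O(n^{-60}\sqrt n)$. Its projection $\Phi$ onto the eigenvector for $\lambda'$ therefore satisfies $\|\Phi-\tilde\Psi\|=o(1)$. On each joined pair of chains, $\tilde\Psi$ has norm $O(\Lambda)$. So the new vertices contribute $O(m\Lambda^j)=o(n)$ to $\sum|\Phi|^j$, for $j=2,p$.

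Finally, the dark eigenvalues lie in a fixed finite set of algebraic integers. If $\lambda$ is not an algebraic integer, they differ from $\lambda'$ for large $n$. This proves Proposition \ref{prop:surgery}.\qed

\subsection{Proofs of Theorems \ref{thm:shape} and \ref{thm:ipr}}

Fix $\mu$, $p$ and $t$ as in Proposition \ref{prop:plant}, and let $n'$ be large with $zn'$ even. Choose $n=n'-o(n'/\log n')$, with $zn$ even, so that every graph $G'$ above has at most $n'-z-1$ vertices. Bring the number of vertices up to $n'$ by adding $z$-regular components of size at most $2z+1$, and extend $\Phi$ by zero. The new eigenvalues again lie in a fixed finite set of algebraic integers. Keep the labels on $T$, and label the other vertices arbitrarily.

The set $T$ has $e^{o(n)}$ possible values. Given $T$ and $G[T]$, there are at most $(z!)^n(zn)^{z(n-|T|)}=(z!)^ne^{o(n)}$ pairings. The number of simple $z$-regular graphs on $[n']$ is at most $N_{n'}/(z!)^{n'}=N_n(z!)^{-n}e^{o(n)}$. So the graphs we have constructed have total probability at least
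\begin{equation}\label{eq:lower}
\exp\big(-n'I^t_\lambda(\mu)-o(n')\big).
\end{equation}
In each of them, $\Phi$ normalizes to a mode whose shape tends to $\mu_t$. If $p=4$, its IPR tends to $\E_{\mu_t}a^4$.

Take $p=2$. Since $\mu_t\to\mu$, the bound \eqref{eq:lower} gives, for every $\delta>0$,
\[
\liminf_n n^{-1}\log\PP(\mathcal A_{n,\delta})\ge-\liminf_{t\downarrow0}I^t_\lambda(\mu).
\]
Proposition \ref{prop:upper} and a diagonal argument give
\[
\lim_{\delta\downarrow0}\limsup_n n^{-1}\log\PP(\mathcal A_{n,\delta})\le-\sup_tI^t_\lambda(\mu).
\]
Together these show that the limit $I_\lambda(\mu)$ exists, equals the supremum, and is the rate. It is nonnegative because probabilities are at most one. This proves Theorem \ref{thm:shape}.

For Theorem \ref{thm:ipr}, the lower bound follows from \eqref{eq:lower} with $p=4$, since $\E_{\mu_t}a^4\to\E_\mu a^4$. For the upper bound, note that a bound on fourth moments gives both tightness and convergence of second moments. So $\mathcal K=\{\mu\in\M_\lambda:\E_\mu a^4\le\kappa\}$ is compact, and as $\delta\downarrow0$ the shapes of the modes in question can accumulate only in $\mathcal K$. Cover $\mathcal K$ by finitely many of the neighbourhoods supplied by Theorem \ref{thm:shape}.\qed

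\section{Comparison With the Hypersphere}\label{sec:sphere}

We now prove the four parts of Theorem \ref{thm:compare}.

\subsection{Positivity below $3$}

Since $I_\lambda(\gamma)=0$, we have $J_\lambda(\kappa)=0$ for $\kappa\ge3$. Suppose that $J_\lambda(\kappa)=0$ for some $\kappa<3$. Then for some $\delta_n\to0$ the event in Theorem \ref{thm:ipr} has probability $e^{-o(n)}$.

A function of a pairing that changes by at most one under a switching of two edges deviates from its mean by $u$ with probability at most $2e^{-cu^2/n}$ \cite[Theorem 2.19]{Wormald}. Apply this to the switching distance from our event. With probability $1-o(1)$, the graph $G$ differs in $o(n)$ edges from a graph in the event. The mode $\psi$ of that graph has bounded IPR, so it has mass $o(n)$ on the affected vertices. On $G$ we therefore have $\|(A-\lambda)\psi\|=o(\sqrt n)$, and $\psi$ is orthogonal to the constants.

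The main theorem of \cite{BS} states that, with probability $1-o(1)$, every such vector with $\|\psi\|^2=n$ has entry distribution weakly $o(1)$-close to $N(0,v)$ for some $v\in[0,1]$. The bound on fourth moments forces $v\to1$. Fatou's lemma then gives $\kappa\ge3$, a contradiction. This proves (i).

\subsection{Flat modes}

If $\E a^4=\E a^2=1$, all entries are $\pm1$. Then $\lambda=z-2k$ for an integer $k$, the sign $a$ is uniform, and a uniform set of $k$ neighbours has the opposite sign. For finitely supported $X$,
\[
h(\sqrt{1-t}\,X+\sqrt t\,\Gamma)-h(\sqrt t\,\Gamma)\to H(X)\qquad(t\downarrow0),
\]
both on the first $z$ coordinates and on an edge. By scale invariance of $\B$, we get $I_\lambda(\mu)=\frac z2H(\mu^e)-H(\mu)$. This is the expression in (ii).

\subsection{Values close to $3$}

Extend $\gamma$ to the Gaussian wave $(\Gamma_v)$ on the tree, making the two sides of each edge conditionally independent given its endpoint values. Its covariance is $\varphi(v,w)=\varphi_{\operatorname{dist}(v,w)}$. Let $\mathrm{He}_k$ be the monic Hermite polynomials and let $o$ be the root. For $k=4,6$ put
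\[
F_k=\sum_v\E[\mathrm{He}_k(\Gamma_v)\mid\text{star of }o].
\]
The linear form $\ell_v=\E[\Gamma_v\mid\text{star of }o]$ has size $O(q^{-\operatorname{dist}(o,v)/2})$, and the summand is its $k$th Wick power. So the sum converges to a polynomial with positive definite leading form $\sum_v\ell_v^k$. For an edge $e$ at $o$, the function $F_k^e=\E[F_k\mid e]$ is symmetric in the two endpoints. We claim that
\begin{equation}\label{eq:hess}
\|F_k\|_2^2-\frac z2\|F_k^e\|_2^2=k!\sum_w\varphi(o,w)^k .
\end{equation}

Let $c_x(v,w)$ be the covariance of the conditional expectations of $\Gamma_v$ and $\Gamma_w$ given the star of $x$. Define $c_e(v,w)$ in the same way for an edge. By Wick's formula and mass transport on the tree, the left side of \eqref{eq:hess} equals the absolutely convergent sum
\[
k!\sum_w\Big[\sum_xc_x(o,w)^k-\sum_ec_e(o,w)^k\Big].
\]
Use the Markov property. The term of a vertex off the path from $o$ to $w$ cancels that of its edge towards the path. Every vertex and edge on the path contributes $\varphi(o,w)^k$. The path has one more vertex than edges, which proves \eqref{eq:hess}.

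For $\epsilon>0$ the polynomial $f=-F_4+\epsilon F_6$ is bounded below. So $\mu=(1+\theta f)\gamma$ belongs to $\M_\lambda$ for small $\theta>0$, and $\E_\mu a^4=3-24\theta\Sigma_\lambda$. By \eqref{eq:I}, \eqref{eq:hess} and orthogonality,
\[
I_\lambda(\mu)=\tfrac12\theta^2\big(24\Sigma_\lambda+O(\epsilon^2)\big)+O_\epsilon(\theta^3).
\]
Take $\theta=s/(24\Sigma_\lambda)$, and let $s$ and then $\epsilon$ tend to zero. This gives the first bound in (iii).

Any $\nu$ admissible for $J_S(3-s)$ has $\int\mathrm{He}_4\,d\nu\le-s$. With $g$ standard normal, the variational formula for relative entropy gives
\[
D(\nu\|N(0,1))\ge\theta s-\log\E e^{-\theta\mathrm{He}_4(g)}=\theta s-12\theta^2+O(\theta^3).
\]
The choice $\theta=s/24$ gives the second bound.

\subsection{Large degree}

Let $\lambda=0$ and $h_0=\frac12\log(2\pi e)$. By Appendix \ref{app:gauss}, $\B(\gamma)=h_0-\frac12\log(2\pi z)+o(1)$ as $z\to\infty$.

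\emph{Lower bound.} Take admissible laws $\mu$ along a sequence $z\to\infty$ on which $I_0(\mu)$ is bounded. Passing to a subsequence, we may assume that the law of $a$ converges to some $\nu$ admissible for $J_S(\kappa)$. Let $\nu_t$ be the law of $\sqrt{1-t}\,a+\sqrt t\,g$ for independent $a\sim\nu$ and standard normal $g$.

Now work under $\mu_t$. Let $\nu^a$ be the conditional density of $b_1$ given $a$, and let $Z(a)$ be its $z$-fold convolution at zero. Let $\iota$ be the mutual information of $a$ and $b_1$. Gibbs' inequality, applied to the density $\prod_{i=1}^z\nu^a(b_i)/Z(a)$ on $\sum b_i=0$, gives
\[
h(b_1,\dots,b_q\mid a)\le z\,h(b_1\mid a)+\E\log Z(a).
\]
Since $h(b_1\mid a)=h(a)-\iota$, it follows that
\[
I_0(\mu)\ge I_0^t(\mu)\ge h_0-h(a)+\frac z2\iota-\E\log\big(\sqrt{2\pi z}\,Z(a)\big)-o(1).
\]

At $\lambda=0$ the two Gaussian coordinates of an edge are independent. So $|\widehat{\nu^a}(u)|\le e^{-tu^2/2}$, and $\sqrt{2\pi z}\,Z(a)\le t^{-1/2}$ by Fourier inversion. Hence $\iota\to0$. By Pinsker's inequality, $\nu^a\to\nu_t$ weakly in probability.

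For laws converging weakly to a limit of variance one, Fatou's lemma gives $\limsup|\widehat{\nu^a}(u/\sqrt z)|^z\le e^{-u^2/2}$. Fourier inversion and domination then give $\limsup\E\log(\sqrt{2\pi z}\,Z(a))\le0$. By lower semicontinuity, $\liminf I_0(\mu)\ge D(\nu_t\|N(0,1))$. Letting $t\downarrow0$ proves $\liminf J_0(\kappa)\ge J_S(\kappa)$.

\emph{Upper bound.} The function $J_S$ is finite and convex on $(1,\infty)$, hence continuous there. By symmetrizing, truncating and rescaling, we can find a bounded, compactly supported, symmetric density $\nu$ with variance one, fourth moment below $\kappa$, and $h_0-h(\nu)$ arbitrarily close to $J_S(\kappa)$.

Let $b_1,\dots,b_z$ be independent samples of $\nu$ conditioned to have sum zero. Let $\nu_z$ be their common marginal, and take $a\sim\nu_z$ independently. The local central limit theorem gives $\nu_z/\nu\to1$ uniformly where $\nu>0$, and $\sqrt{2\pi z}\,\nu^{*z}(0)\to1$. Moreover
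\[
h(b_1,\dots,b_q)=-z\E\log\nu(b_1)+\log\nu^{*z}(0)\ge z\,h(\nu_z)+\log\nu^{*z}(0).
\]
Rescale this law to unit variance. For large $z$ it is admissible for $J_0(\kappa)$, and by \eqref{eq:I} its rate is at most $h_0-h(\nu)+o(1)$. This proves (iv).\qed

\section{Discussion}

Inside the band, the probability of an atypical mode is governed by two local entropies, one for a star and one for an edge. The proof of Proposition \ref{prop:upper} uses only the shape and norm of $\psi$. An exact eigenvector with a given shape in $\M_\lambda$ therefore has the same rate as an arbitrary normalized vector with that shape.

The hypersphere gives the typical IPR correctly, but at fixed degree it underestimates the probability of slightly flatter modes by an exponential factor. Theorem \ref{thm:compare}(iii) traces this to the correlations $\varphi_j$ between nearby entries. The effect has the same direction as the excess variance reported in \cite{CD} at small degree. At the band centre the difference in rates vanishes as the degree grows.

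Several questions remain. We expect the first bound in Theorem \ref{thm:compare}(iii) to be an equality, but have proved only the inequality. Our results do not cover the band edges or energies outside the band. They also do not describe large values of the IPR, which belong to a different scale, since localized eigenvectors already occur with probability of order at least $n^{2-z}$ \cite{BHY}.

\appendix

\section{Entropy of the Gaussian Wave}\label{app:gauss}

Under $\gamma$, the vector $(b_i-\lambda a/z)_{i\le z}$ is independent of $a$. It is the projection of $z$ independent $N(0,v)$ variables onto the hyperplane of sum zero, where $v=(z^2-\lambda^2)/(zq)$. The covariance of its first $q$ coordinates has determinant $v^q/z$. The covariance of $(a,b_1)$ has determinant $1-\lambda^2/z^2$. Hence
\[
\B(\gamma)=\frac{z-2}4\log(z^2-\lambda^2)-\frac q2\log q .
\]

For $\zeta$ outside the band write $\zeta=\alpha^{-1}+q\alpha$ with $|\alpha|<q^{-1/2}$. Then $-m(\zeta)=\alpha/(1-\alpha^2)$. Integrating from infinity gives
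\[
U(\zeta)=-\log|\alpha|-\frac{z-2}2\log|1-\alpha^2| .
\]
As $\zeta\to\lambda$ we have $|\alpha|^2\to1/q$ and $|1-\alpha^2|^2\to(z^2-\lambda^2)/q^2$. Therefore $U(\lambda)=-\B(\gamma)$.

\section{Density of States of a Planted Graph}\label{app:local}

We prove Lemma \ref{lem:local}. A half-edge of class $\mathfrak c$ belongs to a loop or a multiple edge with probability $O(1/|\mathfrak c|)$. Summing over half-edges gives the first assertion.

Put $\zeta=\lambda+i\eta$. Let $\mathsf G$ be the resolvent of $A$ at $\zeta$, and let $\mathsf G^{(y)}$ be the resolvent after deleting the vertex $y$. Set $\delta_y=1$ if $y$ lies on a loop or a multiple edge. Otherwise let $\delta_y$ be the maximum of $|\mathsf G^{(y)}_{ww'}|$ over distinct neighbours $w,w'$ of $y$.

\emph{Off-diagonal entries.} Fix distinct half-edges $e,e'$ at $y$, leading to vertices $w,w'\ne y$, and let $\mathfrak c$ be the class of $e$. Condition on the partners of all half-edges at $y$ other than $e$. We may assume $|\mathfrak c|\ge C$, since otherwise the bound below is trivial.

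Delete a uniformly chosen set of $k=\lfloor|\mathfrak c|^{1/2}\rfloor$ edges between $\mathfrak c$ and $\bar{\mathfrak c}$ that do not meet $y$. Let $\tilde{\mathsf G}$ be the resolvent with these edges and $y$ deleted. Given the remaining edges, the partner of $e$ is uniform among at least $k+1$ free half-edges. Each column of a resolvent has norm at most $1/\eta$, so
\[
\E|\tilde{\mathsf G}_{ww'}|^2\le z/(k\eta^2).
\]
Given the original pairing, each edge is deleted with probability $O(k/|\mathfrak c|)$. The resolvent identity gives
\[
\E|\tilde{\mathsf G}_{ww'}-\mathsf G^{(y)}_{ww'}|^2\le C\eta^{-4}k/|\mathfrak c| .
\]
So $\E|\mathsf G^{(y)}_{ww'}|^2\le C\eta^{-4}|\mathfrak c|^{-1/2}$. Since $\sum_{\mathfrak c}|\mathfrak c|^{1/2}\le(Kzn)^{1/2}$, the average $\bar\delta$ of the $\delta_y$ satisfies
\begin{equation}\label{eq:off}
\E\bar\delta\le C\eta^{-2}(K/n)^{1/4}.
\end{equation}

\emph{Diagonal entries.} Let $g$ be the solution of $g=-1/(\zeta+qg)$ in the upper half-plane. Then $|g|\le1$ and $m(\zeta)=-1/(\zeta+zg)$. For a half-edge $e$ from $y$ to $w\ne y$ put $g_e=\mathsf G^{(y)}_{ww}$, and for a loop put $g_e=g$. These numbers have modulus at most $1/\eta$ and imaginary part at least $c\eta$.

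Write $\bar e$ for the partner of $e$. Schur's formula, with sums over the half-edges at $y$, gives
\[
g_{\bar e}=\frac{-1}{\zeta+\sum_{e'\ne e}g_{e'}}+O(\eta^{-C}\delta_y),\qquad
\mathsf G_{yy}=\frac{-1}{\zeta+\sum_{e}g_{e}}+O(\eta^{-C}\delta_y).
\]
In the first identity we also used that deleting $w$ subtracts $\mathsf G^{(y)}_{xw}\mathsf G^{(y)}_{wx'}/\mathsf G^{(y)}_{ww}$ from $\mathsf G^{(y)}_{xx'}$.

As in \cite{FHS}, consider the convex function $\omega(x)=|x-g|^2/(\operatorname{Im}x\operatorname{Im}g)$ on the upper half-plane. It satisfies
\[
\omega\Big(\frac{-1}{\zeta+qx}\Big)=\frac{q^2|x-g|^2}{(\eta+q\operatorname{Im}x)(\eta+q\operatorname{Im}g)}\le(1-c\eta)\,\omega(x).
\]
Its Lipschitz constant on the values that occur is $O(\eta^{-C})$. Apply this inequality with $x=q^{-1}\sum_{e'\ne e}g_{e'}$, use convexity, and average over $e$. The average $\bar\omega$ of the $\omega(g_e)$ satisfies
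\[
\bar\omega\le(1-c\eta)\,\bar\omega+C\eta^{-C}\bar\delta .
\]
So the average of $|g_e-g|$ is at most $C\eta^{-C}\bar\delta^{1/2}$. The formula for $\mathsf G_{yy}$ and \eqref{eq:off} complete the proof.\qed

\end{document}
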